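\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}

\title{A Short Proof of Asymptotic Optimality for Finite-Horizon\\
Restless Multi-Armed Multi-Action Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon restless bandit with multiple actions, for which
Xiong, Li and Singh introduced the \textit{Occupancy-Measured-Reward (OMR) Index
Policy}. We give a short proof of their theorem that this policy is
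asymptotically optimal. The proof counts the arms that disagree with
unconstrained copies of themselves, and needs one counting inequality and one
variance bound. It uses no fluid limit, no continuity of the policy, no value
function and no duality. For $M$ arms, actions $\{0,\dots,A\}$ and horizon $T$,
it bounds the optimality gap by $(A+1)^T(\sqrt M+4)$, for any number of states
and any priority order, even if all arms are different. The same authors also
claim $\cO(\sqrt T)$ regret for a learning version of the policy. We show that
this second theorem is false: the regret is linear on a fixed instance with two
arms and two states. Our counting argument gives a valid bound in its place.
\end{abstract}

\section{Introduction}

We consider the restless multi-armed multi-action bandit, R(MA)$^2$B, in which a
controller divides a budget among many Markov decision processes (MDPs), called
arms, in each of finitely many periods. Restless bandits go back to
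Whittle~\cite{whittle} and are hard to solve exactly~\cite{pt}. One therefore
looks for policies whose loss per arm vanishes when the number of arms and the
budget grow in proportion. For a finite horizon, such policies were found by Hu
and Frazier~\cite{hu} for two actions, and by Zayas-Cab\'an, Jasin and
Wang~\cite{zayas} for several. The latter sample actions from the solution of a
linear program (LP). The OMR Index Policy of Xiong, Li and Singh~\cite{xls} does
so too, and serves the arms in the order of an index. Two theorems are stated
in~\cite{xls}: that this policy is asymptotically optimal, and that a learning
algorithm built on it has $\cO(\sqrt T)$ regret.

Three lines of work bear on the first theorem. Firstly, fluid-limit proofs track
the fraction of arms in every state and show by induction that it converges to
the LP solution. The proof in~\cite{xls} is of this kind, with separate cases for
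groups of arms that are served fully, partly or not at all. The shortest versions
we know are those of Zhang and Frazier~\cite{zf} and of Gast, Gaujal and
Yan~\cite{ggy}; see~\cite{fu} for a recent multi-action treatment. They combine a
law of large numbers for the transitions with a consistency or continuity
property of the policy, and this property must then be verified for the policy at
hand. Secondly, Brown and Smith~\cite{bs} obtain a square-root gap for two
actions by comparing a Lagrangian index policy with its unconstrained
counterpart. They use Lagrangian duality and an inductive bound on how much the
value of an index policy changes when a few arms change state. Thirdly, Hong,
Xie, Chen and Wang~\cite{hong} couple the arms with independent virtual arms and
count the disagreements, in the average-reward setting. Their policy takes its
actions from the virtual arms, so its demand for budget is a sum of independent
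terms by design. The OMR Index Policy acts on the real states, which are
dependent.

Our argument is closest to~\cite{bs,hong}, and neither the coupling nor the
square-root rate is new. The simplification comes from one observation:
\textit{an arm that has left its copy adds at most $A$ to the demand for budget,
and so displaces at most $A$ other arms.} This gives a recursion for the number
of disagreements alone. Our contributions are as follows.

\noindent$\bullet$ \textbf{A short proof of asymptotic optimality.}
We prove~\cite[Theorem~1]{xls} with an explicit rate and no added assumption
(Theorem~\ref{thm:opt}). The proof never counts the arms in a given state and
never looks at the indices.

\noindent$\bullet$ \textbf{A correction of the regret bound.}
The main result of the learning part, \cite[Theorem~2]{xls}, cannot be proved as
stated. We give a counterexample (Theorem~\ref{thm:lower}) and prove a weaker
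bound that does hold (Theorem~\ref{thm:upper}).

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. For
distributions $p,q$ on a finite set, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

\section{System Model}

There are $N$ classes with $\rho$ arms each, so $M=\rho N$ arms in all. The state
space $\cS$ has $S$ elements, and the action set is $\cA=\{0,1,\dots,A\}$ with
$A\ge1$. Action $a$ costs $a$ units, and action $0$ is called passive. A
class-$n$ arm that takes action $a$ in state $s$ earns a reward in $[0,1]$ with
mean $\bar r_n(s,a)$, where $\bar r_n(s,0)=0$. It then moves to $s'$ with
probability $P_n(s,a,s')$, independently of the other arms. The initial states
are independent with law $\bs_1$. Nothing changes if this law depends on the
class.

Let $s_i(t)$ and $a_i(t)$ be the state and action of arm $i$ at time $t$. A
policy may randomize and use the history. It is \textit{feasible} if
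\[
\sum_{i=1}^M a_i(t)\le\rho K\qquad\text{for all }t\in[T].
\]
We write $R(\pi,\rho K,\rho N)$ for the expected total reward of $\pi$ up to time
$T$, and $\pi^{opt}$ for a feasible policy that maximizes it.

\section{Asymptotically Optimal Index Policy}

We recall the LP and the policy of~\cite{xls}, and then state the theorem.

\subsection{The Relaxed Problem}

Let $L$ be the value of the following LP in the variables $\mu_n(s,a;t)\ge0$:
\begin{align}
\max_\mu\quad&\sum_{n,t,s,a}\mu_n(s,a;t)\,\bar r_n(s,a)\label{eq:obj}\\
\text{s.t.}\quad&\sum_{n,s,a}a\,\mu_n(s,a;t)\le K&&\forall t,\label{eq:budget}\\
&\sum_a\mu_n(s,a;t+1)=\sum_{s',a'}\mu_n(s',a';t)P_n(s',a',s)
  &&\forall n,s,\ t<T,\label{eq:flow}\\
&\sum_a\mu_n(s,a;1)=\bs_1(s)&&\forall n,s.\label{eq:init}
\end{align}
For a feasible policy $\pi$, average the laws of $(s_i(t),a_i(t))$ over each
class. The result satisfies \eqref{eq:budget}--\eqref{eq:init} and has objective
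value $R(\pi,\rho K,\rho N)/\rho$. Hence
\begin{equation}\label{eq:ub}
R(\pi^{opt},\rho K,\rho N)\le\rho L .
\end{equation}
Fix an optimal solution $\mu^\star$ and put
\begin{equation}\label{eq:chi}
\chi^\star_n(s,a;t)=\frac{\mu^\star_n(s,a;t)}{\sum_{a'}\mu^\star_n(s,a';t)},
\end{equation}
with all mass on $a=0$ when the denominator vanishes. By \eqref{eq:flow},
\eqref{eq:init} and induction on $t$, a class-$n$ arm that always draws its
action from $\chi^\star_n$ has state-action law $\mu_n^\star(\cdot,\cdot;t)$ at
time $t$.

\subsection{The Occupancy-Measured-Reward Index Policy}

The index of a class-$n$ arm in state $s$ at time $t$ is
$\sum_a\chi_n^\star(s,a;t)\bar r_n(s,a)$. The policy, denoted $\pi^\star$, is
given in Algorithm~\ref{alg:omr}.

\begin{algorithm}[ht]
\caption{OMR Index Policy at time $t$}\label{alg:omr}
\begin{algorithmic}[1]
\STATE Each arm $i$ independently draws a \textit{request} $b_i(t)\in\cA$ from
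$\chi_n^\star(s_i(t),\cdot\,;t)$, where $n$ is its class.
\WHILE{some arm is unserved and at least $A$ units of budget remain}
\STATE Serve an unserved arm $i$ of largest index by setting $a_i(t)=b_i(t)$.
\ENDWHILE
\STATE Give the unserved arms any actions that together fit in the remaining
budget.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~1 of~\cite{xls} goes through the arms in index order and samples a
feasible action from $\chi^\star$ for each. While $A$ units remain, every action
is feasible, so this is the loop above. After that, one could stop, skip requests
that do not fit, or resample them. Our last line covers all these choices, and
ties may be broken in any way.

The prose of~\cite{xls} also leaves arms passive when all indices are zero, a
rule that appears in neither their algorithm nor their proof. If active actions
have positive mean rewards, an arm of index zero requests $0$, so the rule agrees
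with Algorithm~\ref{alg:omr}. In general it must not override the requests, or
the theorem would be false. For example, take $N=K=A=1$ and $T=2$, and let a
first activation pay nothing but lead to a state in which activation pays $1$.
The override earns $0$, whereas the optimum is $\rho$.
\end{remark}

\subsection{Asymptotic Optimality}

\begin{theorem}\label{thm:opt}
For every $\rho\ge1$,
\[
0\le R(\pi^{opt},\rho K,\rho N)-R(\pi^\star,\rho K,\rho N)
\le(A+1)^T\big(\sqrt{\rho N}+4\big).
\]
In particular,
$\displaystyle\lim_{\rho\to\infty}\frac1\rho
\big(R(\pi^\star,\rho K,\rho N)-R(\pi^{opt},\rho K,\rho N)\big)=0$.
\end{theorem}

\begin{remark}
The limit is~\cite[Theorem~1]{xls}. The proof, in Appendix~\ref{app:opt}, works
for any order of service and does not need the unichain assumption
of~\cite{xls}. The bound does not involve $S$. Taking $\rho=1$ and $N\to\infty$
gives asymptotic optimality even when no two arms are alike.
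\end{remark}

\section{Reinforcement Learning for the OMR Index Policy}

We turn to the second theorem of~\cite{xls}. Here $\rho=1$, and $P_n$ and
$\bar r_n$ are unknown. Nothing in this section is needed for
Theorem~\ref{thm:opt}.

\subsection{The Learning Problem}

Let $\xi^{opt}$ be the supremum of the long-run average expected reward over
feasible policies. As in~\cite{xls}, the regret $\Delta(T)$ of a learner is
$T\xi^{opt}$ minus its expected reward in $T$ periods.

\subsection{A Generative Model Based Learning Algorithm}

The algorithm R(MA)$^2$B-UCB of~\cite{xls} has parameters $\Lambda\in\mathbb N$
and $\eta\in(0,1)$. Its \textit{planning phase} draws $\Lambda$ independent
samples of the reward and the next state for each $(n,s,a)$. It forms the
empirical estimates $\hat r_n,\hat P_n$ and sets
\[
\delta=\sqrt{\frac{\log(SAN\Lambda/\eta)}{2\Lambda}},\qquad
\tilde r_n=\hat r_n+\delta .
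\]
It then solves \eqref{eq:obj}--\eqref{eq:init} with $\tilde r_n$ in place of
$\bar r_n$ and $\tilde P_{n,t}$ in place of $P_n$, maximizing also over all
kernels $\tilde P_{n,t}$ that are entrywise within $\delta$ of $\hat P_n$. This
\textit{extended LP} is linear in the products $\mu\tilde P$. Let
$(\tilde\mu,\tilde P)$ be an optimal solution, and define $\tilde\chi$ from
$\tilde\mu$ as in \eqref{eq:chi}.

Planning takes $T_1=S(A+1)\Lambda$ periods, and we assume $T_1\le T$. We use only
that each of them earns between $0$ and $N$. The \textit{execution phase} starts
from $\bs_1$ and runs Algorithm~\ref{alg:omr} with $\tilde\chi$ and $\tilde r$
for the other $T-T_1$ periods.

\subsection{Regret Bound}

It is claimed in~\cite[Theorem~2]{xls} that $\Lambda$ of order $\sqrt T$ gives
$\Delta(T)=\cO((SAK+2K(1+\eta))\sqrt T)$. The next theorem refutes this. For
$X\sim\mathrm{Bin}(N,1/2)$, put $g_N=\frac12\E(N/2-X)^+$. Then $g_2=1/8$, and
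$g_N=\Theta(\sqrt N)$ by the central limit theorem.

\begin{theorem}\label{thm:lower}
For each even $N$ there is an instance with $S=2$, $A=1$ and $K=N/2$, independent
of $T$, on which R(MA)$^2$B-UCB satisfies
\[
\liminf_{T\to\infty}\Delta(T)/T\ge g_N
\]
whenever $\Lambda\to\infty$ and $\Lambda=o(T)$.
\end{theorem}

To state an upper bound, let $\beta\in[0,1]$ be the largest value of
$\mathrm{TV}(P_n(s,a,\cdot),P_n(s',a',\cdot))$ over all $n,s,a,s',a'$. Put
$\theta=(A+1)\beta$ and $\Gamma=1+\theta+\dots+\theta^{T-1}$.

\begin{theorem}\label{thm:upper}
On every instance, R(MA)$^2$B-UCB satisfies
\[
\Delta(T)\le \Gamma AT\Big(\frac{\sqrt N}{2}+2\Big)
+NT\Big(\Gamma(A+1)S\delta+2\delta+\frac{8S\eta}{\Lambda}\Big)+KT_1+N\Gamma .
\]
\end{theorem}

\begin{remark}
For long horizons this bound is informative only under the strong mixing
condition $\theta<1$. In that case $\Gamma\le1/(1-\theta)$, and
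$\Lambda=\lceil T^{2/3}\rceil$ gives
\[
\Delta(T)\le\frac{A(\sqrt N/2+2)}{1-\theta}\,T+\cO\big(T^{2/3}\sqrt{\log T}\big),
\]
with a hidden constant that does not depend on $T$. The instance in
Theorem~\ref{thm:lower} has $\theta=0$, so a term of order $T\sqrt N$ is
unavoidable for this algorithm. Wu, Zurek, Wang and Xie~\cite{wu} prove an
average-reward guarantee of a similar shape, an estimation error plus
$\cO(1/\sqrt N)$ per arm, for a different policy under a weaker mixing condition.
\end{remark}

\section{Conclusion}

The OMR Index Policy is asymptotically optimal because independent arms overspend
by only $\cO(\sqrt M)$ on average, and each period amplifies the resulting
disagreement by a factor of at most $A+1$. With a fixed number of arms, the
policy can lose a constant amount in every period, and learning the parameters
does not remove this loss.

\appendix

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

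We first count the arms that do not get what they request.

\begin{lemma}\label{lem:count}
At time $t$, at most $\big(\sum_ib_i(t)-\rho K\big)^++2A$ arms have
$a_i(t)\ne b_i(t)$.
\end{lemma}

\begin{proof}
Such an arm is unserved and has $a_i(t)+b_i(t)\ge1$. If any arm is unserved, the
served arms have spent more than $\rho K-A$. So the unserved arms together
request less than $\sum_ib_i(t)-\rho K+A$ and receive less than $A$. Add these
two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For each arm and each time, draw in advance a request for every state and a next
state for every state-action pair, all independently. Run $\pi^\star$ with these
draws. Give each arm a \textit{copy} that has the same initial state and uses the
same draws, but whose requests are always granted. The copies are independent and
have state-action laws $\mu^\star$, so their expected total reward is $\rho L$.
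Their total cost $Y_t$ at time $t$ is a sum of $M$ independent variables in
$[0,A]$, and $\E Y_t\le\rho K$ by \eqref{eq:budget}. Hence
\begin{equation}\label{eq:var}
\E(Y_t-\rho K)^+\le\E|Y_t-\E Y_t|\le\sqrt{\operatorname{Var}Y_t}\le A\sqrt M/2 .
\end{equation}

Let $D_t$ be the number of arms whose state-action pair at time $t$ differs from
that of their copy, and let $D_0=0$. At time $t$, all but at most $D_{t-1}$ arms
are in the same state as their copy, and therefore request the action it takes.
Thus $\sum_ib_i(t)\le Y_t+AD_{t-1}$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:rec}
D_t\le D_{t-1}+\#\{i:a_i(t)\ne b_i(t)\}\le(A+1)D_{t-1}+(Y_t-\rho K)^++2A .
\end{equation}

Put $c=\sqrt M/2+2$. By \eqref{eq:var} and \eqref{eq:rec},
$\E D_t+c\le(A+1)(\E D_{t-1}+c)$, so $\E D_t\le(A+1)^tc$. Mean rewards lie in
$[0,1]$ and $A+1\ge2$, so
\[
\rho L-R(\pi^\star,\rho K,\rho N)\le\sum_{t=1}^T\E D_t\le2(A+1)^Tc
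=(A+1)^T(\sqrt M+4).
\]
The theorem follows from \eqref{eq:ub} and the feasibility of $\pi^\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\cG$ be the event that all entries of $\hat P_n-P_n$ and
$\hat r_n-\bar r_n$, for all $n$, are at most $\delta$ in absolute value.

\begin{lemma}\label{lem:good}
$\mathbb P(\cG^c)\le8S\eta/\Lambda$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality~\cite{hoeffding}, an average of $\Lambda$ independent
variables in $[0,1]$ misses its mean by more than $\delta$ with probability at
most $2e^{-2\Lambda\delta^2}=2\eta/(SAN\Lambda)$. There are
$NS(A+1)(S+1)\le4NS^2A$ such averages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cS=\{0,1\}$, and let the initial state and every next state be uniform,
whatever the action. Activation pays exactly $1$ in state $1$ and exactly $1/2$
in state $0$. In each period, the number $X$ of arms in state $1$ is
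$\mathrm{Bin}(N,1/2)$ and is independent of the past. It is therefore optimal to
activate $K=N/2$ arms, preferring those in state $1$, and
\[
\xi^{opt}=\E\big[\min(X,K)+\tfrac12(K-X)^+\big]=\E\min(X,K)+g_N .
\]

Rewards are estimated without error. By \eqref{eq:budget}, the objective of the
extended LP is
\[
\delta NT+\sum_{n,t}\Big(\mu_n(1,1;t)+\tfrac12\mu_n(0,1;t)\Big)
\le\delta NT+KT-\tfrac12\sum_{n,t}\mu_n(0,1;t).
\]
On $\cG$ the true kernel is allowed. With it, activating exactly the arms in
state $1$ satisfies \eqref{eq:budget} and attains $\delta NT+KT$. So on $\cG$
every optimal solution has $\tilde\mu_n(0,1;t)=0$ for all $n,t$, and no arm in
state $0$ ever requests activation. Since $A=1$, the last line of
Algorithm~\ref{alg:omr} activates no arm either.

Each execution period thus has expected reward at most
$\E\min(X,K)=\xi^{opt}-g_N$ given $\cG$, and at most $\xi^{opt}$ given $\cG^c$.
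Hence
\[
\Delta(T)\ge\mathbb P(\cG)\,g_N\,(T-T_1)-NT_1 .
\]
Finally, $T_1=o(T)$, and $\mathbb P(\cG)\to1$ by Lemma~\ref{lem:good}.
\end{proof}

\begin{remark}
The proof of~\cite[Lemma~7]{xls} takes the learned policy to earn at least the
optimal reward in the true model. Optimism gives this only for the relaxed
problem in the optimistic model.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}

We compare both the benchmark and the learner with $L$. We use maximal couplings:
two distributions $p,q$ on a finite set can be sampled jointly so that the
outcomes differ with probability $\mathrm{TV}(p,q)$.

\subsection{The Benchmark}

Take a feasible policy with long-run average reward $\xi$, and let $(y_n)$ be a
limit point of its time-averaged state-action laws. Then $(y_n)$ has total reward
$\xi$ and total cost at most $K$, and
$\sum_ay_n(s,a)=\sum_{s',a'}y_n(s',a')P_n(s',a',s)$. So for each $n$ there is a
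stationary state-action chain with kernel $P_n$ and marginal $y_n$. Let a second
arm start from $\bs_1$ and take the same actions as this chain, with maximally
coupled transitions. The two states differ at time $t$ with probability at most
$\beta^{t-1}$, where $\beta^0=1$. The laws of the second arms satisfy
\eqref{eq:budget}--\eqref{eq:init}, so $L\ge T\xi-N\sum_{t=1}^T\beta^{t-1}$.
Since $\beta\le\theta$,
\begin{equation}\label{eq:bench}
T\xi^{opt}\le L+N\Gamma .
\end{equation}

\subsection{The Reward Conditioned on the Good Event}

Fix planning samples in $\cG$. Then $(\mu^\star,P)$ is feasible for the extended
LP, and $\bar r\le\tilde r\le\bar r+2\delta$. With sums taken over $n,t,s,a$,
\begin{equation}\label{eq:optimism}
L\le\sum\mu^\star\tilde r\le\sum\tilde\mu\,\tilde r
\le\sum\tilde\mu\,\bar r+2\delta NT .
\end{equation}
Also, each row of $\tilde P_{n,t}$ is entrywise within $2\delta$ of the same row
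of $P_n$, hence within $S\delta$ in total variation.

Give each arm a copy that starts in the same state, draws its actions from
$\tilde\chi$ and moves by $\tilde P$. An arm in the same state as its copy
requests the action of the copy, and any other arm draws its own request. Once
the actions are fixed, each pair moves by a maximal coupling, independently of
the other pairs. The real arms then have the law of the execution phase. Given
the joint past, the draws of the copies are independent, each with a law that
depends only on that copy. So the copies are independent with state-action laws
$\tilde\mu$, and \eqref{eq:var} holds with $\rho=1$ and $M=N$.

Define $D_t$ as before, and let $H_t$ be the number of arms whose state at time
$t$ differs from that of their copy. The derivation of \eqref{eq:rec} and the
triangle inequality for $\mathrm{TV}$ give, respectively,
\[
D_t\le(A+1)H_t+(Y_t-K)^++2A,\qquad \E H_t\le\beta\,\E D_{t-1}+NS\delta .
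\]
Hence $\E D_t\le\theta\,\E D_{t-1}+c'$ with
$c'=A(\sqrt N/2+2)+(A+1)NS\delta$, and so $\E D_t\le\Gamma c'$.

Since $\bar r_n(s,a)\le a$, the last $T_1$ periods contribute at most $KT_1$ to
$\sum\tilde\mu\,\bar r$. By \eqref{eq:optimism}, the expected reward of the
execution phase is therefore at least
\begin{equation}\label{eq:exec}
L-2\delta NT-KT_1-T\Gamma c' .
\end{equation}

\subsection{Total Regret}

On $\cG^c$ the learner falls short of $L$ by at most $L\le NT$. Combining this
with Lemma~\ref{lem:good}, \eqref{eq:bench} and \eqref{eq:exec} gives
\[
\Delta(T)\le N\Gamma+2\delta NT+KT_1+T\Gamma c'+\frac{8S\eta}{\Lambda}NT,
\]
which is the bound of Theorem~\ref{thm:upper}. \qed

\end{document}
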